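# The Global Optimum of Adversarial Nets with Limited Latent Dimension and Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodfellow et al. showed that the adversarial training criterion has global minimum $-\log 4$, reached exactly when the generator reproduces the data. A Lipschitz generator cannot reach this value if the data have separated modes. We compute the value it can reach. For $m$ equally likely points at mutual distance $\Delta$, and $L$-Lipschitz generators with $k$-dimensional Gaussian input, the optimum is asymptotically
$$-se^{-s}-(1+e^{-s})\log(1+e^{-s}),\qquad s=\frac{\Delta}{L}\sqrt{\frac k2\left(m^{2/k}-1\right)}.$$
The formula gives the excess over $-\log 4$ up to a factor $1+o(1)$ as $k,m\to\infty$, uniformly in $L$ and with no relation between $k$ and $m$. We also treat unequal weights and continuous modes, and identify the optimal generated distribution on the modes. As a by-product, we solve the equal-measure Gaussian multi-bubble problem asymptotically, including when there are more cells than dimensions.

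## 1 Introduction

The basic guarantee for adversarial nets is Theorem 1 of Goodfellow et al. [1]. Against an optimal discriminator, the generator minimizes
$$C(G)=-\log4+2\,JSD(p_{\rm data}\|p_g),$$
so the value $-\log 4$ is attained if and only if $p_g=p_{\rm data}$. This describes the optimum when the generator is able to represent the data.

A neural generator has a finite Lipschitz constant and a fixed number of noise inputs. If the data have separated modes, it must spend part of its latent space travelling between them, and the discriminator rejects the samples produced on the way. Earlier work bounds this loss, but the bounds do not match. They also do not capture the effect of the latent dimension, which is typically far smaller than the number of modes.

We determine the loss when the modes are numerous and nearly equidistant. A unit of probability placed on a mode of weight $w$ consumes $e^{s}$ units of latent probability, where
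$$s=\frac\Delta L\sqrt{\frac k2\left(w^{-2/k}-1\right)}.$$
The game then reduces to a convex allocation problem with an explicit solution. Theorem 1 shows that no generator does asymptotically better, for any geometry of separated modes, and characterizes equality. Theorem 2 shows that the value is attained. The formal case $s=0$ is the theorem of [1].

## 2 Related work

Statistical analyses of adversarial nets [2, 3] compare a trained generator with the best one in its class. The divergence of that best generator enters their oracle inequalities as an approximation term. It is the quantity computed here.

The closest work concerns *precision*, the probability that a generated sample lies in a mode. Write $\varepsilon=\Delta/L$. For generators that give equal mass to $m$ modes, Tanielian et al. [4] obtain the asymptotic upper bound $\exp(-\varepsilon^2/8-\varepsilon\sqrt{(\log m)/2})$, in the form quoted in [6]. Salmona et al. [5] derive dimension-free lower bounds on total variation and KL divergence from Gaussian isoperimetry.

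For fewer modes than latent dimensions and large $L$, Issenhuth et al. [6] give the upper bound $1-e^{-3/2}\varepsilon\sqrt{\log m}$. For equidistant modes they construct a generator of precision at least $1-\varepsilon\sqrt{m\log(Cm)}$. They point out that the case $m>k+1$ is unresolved, and that their bounds need not be tight for unequal weights.

The restriction in [6] comes from the Gaussian multi-bubble theorem of Milman and Neeman [7], which finds the partitions of least perimeter for $m\le k+1$. A recent rearrangement inequality [8] treats vector-valued maps between spaces of equal dimension. For lattice tilings of high-dimensional Euclidean space, Novaga and Song [9] bound surface area by applying [7] in a Gaussian window. We also work in Gaussian windows, but our gaps have positive width and we do not use [7].

Several of our tools are borrowed. Lemma 1 combines Gross's differentiation argument [10] with Stam's inequality [11], in the spirit of [12]. The monotone quantity in Proposition 1 is that of Bakry and Ledoux [13], and deficits of this kind are used to detect half-spaces in [14, 15]. The factor $\sqrt2$ gained by excluding obtuse angles recalls Blichfeldt's packing bound [16]. Our construction combines the Poisson functional representation [17] with the interval algorithm [18]. Random foams of small surface area appear in [19].

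## 3 Lipschitz adversarial nets

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. A generator is an $L$-Lipschitz map $G:\mathbb R^k\to\mathbb R^d$, and $p_g$ is the image of $\gamma$ under $G$. Sets are *$\varepsilon$-separated* if their pairwise distances are at least $\varepsilon$. We assume
$$p_{\rm data}=\sum_{i=1}^m w_ip_i,$$
where the $w_i>0$ sum to one and the probability measures $p_i$ are supported on $\Delta$-separated closed sets $M_i$, the *modes*.

Let $\rho$ be the density of the absolutely continuous part of $p_g$ with respect to $p_{\rm data}$. Substituting the optimal discriminator of [1] gives
$$C(G)=\sup_D\Big\{\mathbb E_{p_{\rm data}}\log D+\mathbb E_{p_g}\log(1-D)\Big\}=\int f(\rho)\,dp_{\rm data},\tag{1}$$
where $f(\rho)=\rho\log\rho-(1+\rho)\log(1+\rho)$. This function is convex and decreasing, with $f(0)=0$, $f(1)=-\log4$ and $f(\rho)\ge-1-\log(1+\rho)$.

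Define
$$\kappa_k(w)=\sqrt{\tfrac k2\left(w^{-2/k}-1\right)},\qquad s_i=\frac\Delta L\,\kappa_k(w_i),\qquad s_*=\min\{1,\max_i s_i\}.$$
The allocation problem is
$$C^*=\min\Big\{\sum_iw_if(\rho_i):\ \rho_i\ge0,\ \sum_iw_i\rho_ie^{s_i}\le1\Big\}.$$

To solve it, note that for $t>0$ the convex function
$$e_t(\rho)=f(\rho)+t\rho-\log(1-e^{-t})$$
is nonnegative and vanishes only at $\rho=1/(e^t-1)$. Hence
$$\rho_i^*=\frac1{\exp(\lambda e^{s_i})-1},\qquad C^*=\sum_iw_i\log\big(1-\exp(-\lambda e^{s_i})\big)-\lambda,\tag{2}$$
where $\lambda>0$ is determined by $\sum_iw_i\rho_i^*e^{s_i}=1$. Since $x/(e^{\lambda x}-1)$ decreases in $x$, we have $\lambda\le\log2$, and $\lambda\ge e^{-S}\log(1+e^S)$ if all $s_i\le S$. Put
$$p^*=\sum_i\rho^*_iw_ip_i .$$
If all $s_i$ were zero, we would have $p^*=p_{\rm data}$ and $C^*=-\log4$.

Optimal generators will be built from random partitions. For $\tau\in(0,1)$, let $\ell(c,\cdot)$ be the density of $\mathcal N(c,\tau I)$ with respect to $\gamma$. Let $(c_j,t_j)$ be a Poisson process on $\mathbb R^k\times(0,\infty)$ with intensity $\mathcal N(0,(1-\tau)I)\otimes dt$, and put $t_j(z)=t_j/\ell(c_j,z)$.

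The $j$th *cell* of the *$\tau$-foam* is the set where $t_j(z)$ is the strict minimum. Its *core* is the subset where
$$t_{j'}(z)\ge t_j(z)\exp\big(\varepsilon|c_j-c_{j'}|/(2\tau)\big)\quad\text{for all }j'\ne j.\tag{3}$$

> **Algorithm 1.** Random construction of separated latent sets.
>
> The input is a Borel set $U\subset\mathbb R^k$, numbers $\varepsilon>0$ and $w\in(0,1)$, and target masses $q_1,\dots,q_m$ with $m\le1/w$. Put $n=\min\{k,\log(1/w)\}$ and $Q_i=q_1+\dots+q_i$.
>
> - Draw independent $\tau_l$-foams for $l=1,2,\dots$, where $\tau_l^{k/2}=w\exp(-l\,n^{3/4})$.
> - The pieces of level 1 are the intersections of $U$ with the cores of foam 1. Represent them by consecutive intervals starting at $0$, with lengths equal to their Gaussian measures. Null pieces are ignored.
> - A piece is *undecided* if its interval has some $Q_i$ in its interior. Split each undecided piece of level $l$ along the cells of foam $l+1$, and subdivide its interval accordingly.
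> - Every other piece is *final*. Intersect a final piece of level $l$ with the union of the cores of foam $j$, for each $j=2,\dots,l$. Add the result to $A_i$ if the interval of the piece lies in $[Q_{i-1},Q_i]$.

## 4 Theoretical Results

Asymptotic statements refer to an arbitrary sequence of problems with
$$k\to\infty,\qquad\max_iw_i\to0.\tag{4}$$
Everything else, including $L$, $\Delta$, $d$ and the modes, may vary freely along the sequence. Section 4.1 proves that $C^*$ is a lower bound, and Section 4.2 proves that it is attained.

The function $\kappa_k$ is decreasing and satisfies $\kappa_k(w)^2\ge\log(1/w)$. It also varies slowly. If $n=\min\{k,\log(1/w)\}$ and $|J|\le n/2$, then
$$\left|\frac{\kappa_k(we^J)^2}{\kappa_k(w)^2}-1\right|=\frac{|e^{-2J/k}-1|}{1-w^{2/k}}\le\frac{4|J|}k\Big(1+\frac k{2\log(1/w)}\Big)\le\frac{6|J|}n.\tag{5}$$

### 4.1 Global Optimality of $p^*$

Let $Y,W$ be independent with law $\gamma$. For $0<v<1$ put $Z=\sqrt{1-v}\,Y+\sqrt v\,W$. Given a set $A$ with $0<\gamma(A)<1$, define its local picture, local measure and local barycenter by
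$$B(y)=\{x:\sqrt{1-v}\,y+\sqrt v\,x\in A\},\qquad u(y)=\gamma(B(y)),\qquad\xi(y)=\mathbb E[W\mid W\in B(y)].$$
The function $u$ is the Ornstein–Uhlenbeck evolution of $1_A$ at time $-\frac12\log(1-v)$. The standard semigroup identities read
$$\nabla u=\sqrt{\tfrac{1-v}v}\;u\,\xi,\qquad\frac d{dv}\mathbb E\,\psi(u(Y))=-\frac{\mathbb E\,\psi''(u)|\nabla u|^2}{2(1-v)}.\tag{6}$$

The first lemma says that a small set is locally small. This is where the latent dimension enters.

**Lemma 1.** *For $\beta\in(0,1)$ and $J>0$ there is $N$ with the following property. Suppose that $k\ge N$, $A\subset\{|z|^2\le k+k^{3/4}\}$, $0<\gamma(A)\le1/N$, and $0\le x\le\min\{J,\,v\kappa_k(\gamma(A))^2\}$. Then*
$$\mathbb E\,u(Y)^{1+\beta}\le\gamma(A)e^{-\beta(1-\beta)x}.$$

*Proof.* Write $F(v)=\mathbb E u^{1+\beta}$. This function is nonincreasing and at most $\gamma(A)$. If the claim fails, then $F(v')\ge\gamma(A)e^{-\beta J}$ for all $v'\le v$. Fix such a $v'$ and let $d\mu=u^{1+\beta}d\gamma/F$ at that time.

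Jensen's inequality gives $\mathbb E_\mu\log u\ge-\beta^{-1}\log\mathbb E_\mu u^{-\beta}=\beta^{-1}\log(F/\gamma(A))$. Therefore
$$H:=KL(\mu\|\gamma)=(1+\beta)\mathbb E_\mu\log u-\log F\ge\log(1/\gamma(A))-J.$$

The measure $\mu$ is at most $e^J$ times the law of $Y$ given $Z\in A$. Given $Z=z\in A$, the variable $|Y|^2$ has mean at most $k+k^{3/4}$ and variance at most $4k$. Hence $\mathbb E_\mu|y|^2=k(1+\theta)$ with $\theta\le k^{-1/4}+2e^Jk^{-1/2}$.

Let $\mathcal I=\mathbb E_\mu|\nabla\log(d\mu/d\gamma)|^2$. Stam's inequality [11] says that a density on $\mathbb R^k$ with entropy $h$ has Fisher information at least $2\pi ek\,e^{-2h/k}$. For $\mu$, the Fisher information is $\mathcal I+k(1-\theta)$ and the entropy is $\frac k2\log(2\pi e)+\frac{k\theta}2-H$. Thus
$$\mathcal I\ge k\big(e^{2H/k-\theta}-1+\theta\big)\ge e^{-\theta}k\big(e^{2H/k}-1\big)\ge2(1-\beta^2)\kappa_k(\gamma(A))^2,$$
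where the last step holds for large $N$ by (5). By (6),
$$\frac{F'}{F}=-\frac{\beta\,\mathcal I}{2(1+\beta)(1-v')}\le-\beta(1-\beta)\kappa_k(\gamma(A))^2.$$
Integrating over $(0,v]$ gives the claimed bound, a contradiction. ∎

Sets at distance $r$ can be enlarged by $r/2$ and remain disjoint. The next lemma shows that sets which lie in distant half-spaces can be *moved* by almost $r/\sqrt2$.

**Lemma 2.** *Let $0<\beta\le1/10$ and $0<r\le1/2$, and let $B_1,\dots,B_m$ be $r$-separated Borel sets. For $i$ in an index set $\mathcal G$, suppose that $\gamma(B_i)=e^{-a_i^2/2}$ with $a_i\ge3/\beta$. Let $\nu_i$ be unit vectors and $H_i=\{x:\langle x,\nu_i\rangle\ge(1-\beta)a_i\}$. Then there is a set $E$ with $\gamma(E)\le\beta$ such that*
$$\sum_{i=1}^m\int_{B_i}e^{\chi_i}d\gamma\le e^{2r},$$
*where $\chi_i=(1-2\sqrt\beta)\,\frac{ra_i}{\sqrt2}\,1_{H_i\setminus E}$ for $i\in\mathcal G$, and $\chi_i=0$ otherwise.*

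*Proof.* Put $\eta=\sqrt{5\beta}$ and $h=r/\sqrt{2+2\eta}$. Call a pair $i,j\in\mathcal G$ *obtuse* if $\langle\nu_i,\nu_j\rangle\le-\eta$. Write $H_i^t$ for the closed $t$-neighborhood of $H_i$, and set
$$\Omega=\bigcup_{\text{obtuse}}(H_i^2\cap H_j^2),\qquad E=\bigcup_{\text{obtuse}}(H_i^3\cap H_j^3).$$

On $H_i^3$ we have $\langle x,\nu_i\rangle\ge y_i:=(1-2\beta)a_i$. For an obtuse pair, let
$$\zeta=(y_i+\eta y_j)\nu_i+(y_j+\eta y_i)\nu_j,\qquad Q=y_i^2+y_j^2+2\eta y_iy_j.$$
Then $|\zeta|^2\le(1-\eta^2)Q$, and $\langle x,\zeta\rangle\ge Q$ on $H_i^3\cap H_j^3$. Since $(1-2\beta)^2\ge(1+\beta)(1-5\beta)$, the Gaussian tail bound gives
$$\gamma(H_i^3\cap H_j^3)\le e^{-Q/(2-2\eta^2)}\le\big(\gamma(B_i)\gamma(B_j)\big)^{1+\beta}.$$
Summing over pairs, $\gamma(E)\le\max_{i\in\mathcal G}\gamma(B_i)^{2\beta}\le e^{-9/\beta}\le\beta$.

For $i\in\mathcal G$, let
$$\phi_i(x)=\min\{1,\ \operatorname{dist}(x,\Omega),\ \operatorname{dist}(x,\mathbb R^k\setminus H_i^1)\}.$$
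This function is 1-Lipschitz and equals 1 on $H_i\setminus E$. For other $i$, let $\phi_i=0$. The map $F_i(x)=x-h\phi_i(x)\nu_i$ is bi-Lipschitz, with Jacobian at least $1-h$.

The sets $F_i(B_i)$ are disjoint. Indeed, suppose $F_i(x)=F_j(x')$ with $x\in B_i$, $x'\in B_j$ and $i\ne j$. Then
$$r\le|x-x'|=h\,|\phi_i(x)\nu_i-\phi_j(x')\nu_j|.$$
By the choice of $h$, both coefficients must be positive and the pair must be obtuse. So $x\in H_i^1$, $x'\in H_j^1$ and $|x-x'|\le2h\le1$. This puts $x$ in $\Omega$, contradicting $\phi_i(x)>0$.

The Gaussian density at $F_i(x)$ is $\exp(h\phi_i\langle x,\nu_i\rangle-h^2\phi_i^2/2)$ times the density at $x$. We have $h\phi_i\langle x,\nu_i\rangle\ge\chi_i$, because $\langle x,\nu_i\rangle\ge0$ on $H_i^1$ and $(1-\beta)/\sqrt{1+\eta}\ge1-2\sqrt\beta$. Changing variables gives
$$1\ge\sum_i\gamma(F_i(B_i))\ge(1-h)e^{-h^2/2}\sum_i\int_{B_i}e^{\chi_i}d\gamma.$$
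Finally, $(1-h)e^{-h^2/2}\ge e^{-2h}\ge e^{-2r}$. ∎

We now find a scale at which both lemmas apply. The result is a packing inequality of the same form as Kraft's inequality for codes.

**Proposition 1.** *For all $S_0,\delta>0$ there is $N$ with the following property. Let $k\ge N$ and $0<S\le S_0$, and let $A_1,\dots,A_m\subset\mathbb R^k$ be $\varepsilon$-separated Borel sets. Let $b_i\in[0,S]$. Whenever $b_i>0$, suppose that $0<\gamma(A_i)\le1/N$ and $b_i\le\varepsilon\kappa_k(\gamma(A_i))$. Then*
$$\sum_i\gamma(A_i)e^{b_i}\le1+\delta S.$$

*Proof.* Choose constants in the following order. Take $\beta\le1/10$ small in terms of $S_0,\delta$. Take $R_0$ large in terms of $\beta,S_0$. Put $R_1=R_0e^{8/\beta^4}$, and take $N$ large last.

Discard null sets. We may assume that some $b_i>0$, so all measures lie in $(0,1)$. Let $\omega=1-\sum_i\gamma(A_i)$. If $\omega\ge S$, the sum is at most $(1-S)e^S\le1$, so assume $\omega<S$. If $\varepsilon>S/\sqrt{\log N}$, decreasing $\varepsilon$ to this value preserves the hypotheses. So we may also assume $T:=S/\varepsilon\ge\sqrt{\log N}$.

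For $R\in[R_0,R_1]$ put $v=(R/T)^2<1$. The local pictures $B_i(y)$ are $r$-separated, with $r=S/R\le\min\{1/2,\beta S\}$. Let $u_i,\xi_i$ be their measures and barycenters. Let $\varphi,\Phi$ be the standard normal density and distribution function, and let $I=\varphi\circ\Phi^{-1}$. Put
$$a_i=\sqrt{2\log(1/u_i)},\qquad\alpha_i=u_i|\xi_i|/I(u_i).$$
Half-spaces have the longest barycenter among sets of given measure, so $\alpha_i\le1$.

*Step 1: choice of scale.* The Gaussian isoperimetric inequality [20] says that the open $t$-neighborhood of a set of measure $u$ has measure at least $\Phi(\Phi^{-1}(u)+t)$. The open $r/2$-neighborhoods of the $B_i(y)$ are disjoint. If $u_i\le1/4$, the $i$th neighborhood adds measure at least $rI(u_i)/2$. At most three sets have $u_i>1/4$. Hence
$$\sum_iI(u_i)\le\frac2r\Big(1-\sum_iu_i\Big)+2.$$
Taking expectations,
$$P(v):=v^{-1/2}\sum_i\mathbb EI(u_i)\le\frac{2\omega}\varepsilon+\frac{2T}R\le4T.$$
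Since $I''=-1/I$, (6) gives
$$-2vP'(v)=\frac TR\sum_i\mathbb E\,I(u_i)(1-\alpha_i^2).$$
Integrate against $dv/(2v)=dR/R$. It follows that some $R\in[R_0,R_1]$ satisfies
$$\sum_i\mathbb E\,I(u_i)(1-\alpha_i^2)\le\beta^4R/2.\tag{7}$$
Fix this $R$.

*Step 2: the local sets are small.* Let $\iota$ be the index with $Z\in A_\iota$, when there is one. Then $\mathbb P(\iota=i\mid Y)=u_i(Y)$. Call $i$ *active* if $b_i\ge\beta S$. For active $i$, the number $x_i=b_i^2/r^2$ lies in $[\beta^2R^2,R_1^2]$ and is at most $v\kappa_k(\gamma(A_i))^2$.

Write $u_i=u_i'+u_i''$, according to the parts of $A_i$ inside and outside the ball of Lemma 1. If $u_i>2t$, then either $u_i\le2u_i''$, or else $u_i\le2u_i'$ and $u_i'>t$. Apply Lemma 1 to the inner parts with $J=R_1^2$. The probability that $\iota$ is active and $u_\iota>2e^{-(1-2\beta)x_\iota}$ is at most
$$2\sum_i\mathbb Eu_i''+2\sum_{i\text{ active}}e^{\beta(1-2\beta)x_i}\,\mathbb E(u_i')^{1+\beta}\le\frac4{\sqrt k}+2e^{-\beta^4R^2}\le\beta.$$
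Outside this event, an active $i=\iota$ satisfies
$$a_i^2/2\ge(1-3\beta)\,b_i^2/r^2.\tag{8}$$

*Step 3: the local sets lie in half-spaces.* For active $i$, (8) implies $a_i\ge\beta R$. Recall that $I(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$. For large $R_0$ we therefore have
$$a_i\ge3/\beta,\qquad I(u_i)/u_i\ge(1-\beta^2)a_i\ge\beta R/2.$$
By (7), the probability that $\iota$ is active, satisfies (8) and has $\alpha_\iota<1-\beta^2$ is at most $\beta$.

Let $\mathcal G(y)$ consist of the active $i$ that satisfy (8) and $\alpha_i\ge1-\beta^2$. For these $i$ we have $|\xi_i|\ge(1-2\beta^2)a_i$. Set $\nu_i=\xi_i/|\xi_i|$.

Conditionally on $Y=y$ and $\iota=i\in\mathcal G(y)$, the variable $X=\langle W,\nu_i\rangle$ has mean $|\xi_i|$, and
$$\mathbb E(X-a_i)_+\le u_i^{-1}\int_{a_i}^\infty e^{-t^2/2}dt\le1/a_i.$$
So $\mathbb E(a_i-X)_+\le2\beta^2a_i+1/a_i$. By Markov's inequality, $X<(1-\beta)a_i$ has conditional probability at most $3\beta$.

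*Step 4: conclusion.* Apply Lemma 2 for each $y$, with index set $\mathcal G(y)$, and integrate over $y$. This gives
$$\mathbb E\big[e^{\chi_\iota(W)};\ Z\in\textstyle\bigcup_iA_i\big]\le e^{2\beta S}.$$
The exceptional events of Steps 2 and 3, together with $\{W\in E(Y)\}$, have total probability at most $6\beta$. Outside them, either $b_\iota<\beta S$, or (8) gives $\chi_\iota(W)\ge(1-2\sqrt\beta)(1-3\beta)b_\iota$. In both cases $b_\iota\le\chi_\iota(W)+3\sqrt\beta S$. On the exceptional events we use $e^{b_\iota}\le e^{\chi_\iota(W)}+e^S-1$. Altogether,
$$\sum_i\gamma(A_i)e^{b_i}\le e^{(3\sqrt\beta+2\beta)S}+6\beta(e^S-1).$$
For small $\beta$, this is at most $1+\delta S$ for all $S\le S_0$. ∎

**Theorem 1.** *Assume (4).*

*(a) Every sequence of $L$-Lipschitz generators satisfies $C(G)\ge C^*-o(s_*)$.*

*(b) Suppose that $\lambda$ stays bounded away from zero, as it does when $\max_is_i$ is bounded. Then $C(G)=C^*+o(1)$ if and only if $\|p_g|_{\bigcup_iM_i}-p^*\|_{TV}\to0$.*

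*Proof.* Fix $\delta\in(0,1/4)$. Choose $S_0\ge1$ with $1/(\exp(\delta e^{S_0})-1)\le\delta$. Choose $K\ge1/\delta$ with $f(\rho)\ge-\delta\rho/2$ for all $\rho\ge K$. Put
$$\lambda'=\max\{\lambda,\delta\},\qquad t_i=\lambda'e^{\min\{s_i,S_0\}},\qquad S=\min\{S_0,\max_is_i\}\le S_0s_*.$$

The sets $A_i=G^{-1}(M_i)$ are $\varepsilon$-separated with $\varepsilon=\Delta/L$. Let $q_i=\gamma(A_i)$. Call $i$ *heavy* if $q_i>Kw_i$, and *light* otherwise.

Take $b_i=\min\{S,\varepsilon\kappa_k(Kw_i)\}$ for light $i$ with $q_i>0$, and $b_i=0$ for all other $i$. In the first case, (5) gives $b_i\ge\min\{s_i,S_0\}-o(S)$ uniformly in $i$. Proposition 1 yields
$$\sum_{\rm light}t_iq_i+\lambda'\sum_{\rm heavy}q_i\le\lambda'+o(s_*).\tag{9}$$

Let $q_i^\perp$ be the mass on $M_i$ of the singular part of $p_g$. For light $i$,
$$\int_{M_i}f(\rho)\,dp_{\rm data}+t_iq_i=w_i\log(1-e^{-t_i})+\int_{M_i}e_{t_i}(\rho)\,dp_{\rm data}+t_iq_i^\perp.$$
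For heavy $i$, Jensen's inequality and the choice of $K$ give
$$\int_{M_i}f(\rho)\,dp_{\rm data}+\lambda'q_i\ge w_if(q_i/w_i)+\lambda'q_i\ge\lambda'q_i/2.$$
Sum these relations, and use (1), (9) and $\log(1-e^{-t_i})<0$. We obtain
$$C(G)\ge\sum_iw_i\log(1-e^{-t_i})-\lambda'+\mathcal R-o(s_*),\tag{10}$$
where
$$\mathcal R=\sum_{\rm light}\Big(\int_{M_i}e_{t_i}(\rho)\,dp_{\rm data}+\lambda'q_i^\perp\Big)+\frac{\lambda'}2\sum_{\rm heavy}q_i\ge0.$$

If $\max_is_i\le1$, then $\lambda'=\lambda$, and the first two terms on the right of (10) add up to $C^*$. Otherwise $s_*=1$, and they add up to at least $C^*-2\delta$, by (2) and the choice of $S_0$. Thus
$$C(G)\ge C^*+\mathcal R-2\delta s_*-o(s_*).$$
Since $\delta$ is arbitrary, this proves (a).

For (b), let $\lambda\ge\lambda_0>\delta$ and suppose $C(G)=C^*+o(1)$. Then $\limsup\mathcal R\le2\delta$. We have $e_t''(\rho)=1/(\rho(1+\rho))$, and the minimizers of $e_t$ are bounded for $t\ge\lambda_0$. By convexity, for each $\theta>0$ there is $K'=K'(\theta,\lambda_0)$ such that
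$$\Big|\rho-\frac1{e^t-1}\Big|\le\theta+K'e_t(\rho)\qquad(\rho\ge0,\ t\ge\lambda_0).$$
Moreover $|1/(e^{t_i}-1)-\rho_i^*|\le\delta$, and the heavy modes have total weight at most $1/K\le\delta$. So the total variation distance in (b) has limit superior at most $\theta+O_{\theta,\lambda_0}(\delta)$. Let $\delta\to0$ and then $\theta\to0$.

Conversely, $|f|$ is concave and increasing with $|f(0)|=0$, so $|f(a)-f(b)|\le|f(|a-b|)|$. By Jensen's inequality,
$$|C(G)-C^*|\le\Big|f\Big(\sum_i\int_{M_i}|\rho-\rho_i^*|\,dp_{\rm data}\Big)\Big|.$$
This tends to zero when the total variation distance does. ∎

### 4.2 Optimality of Algorithm 1

**Proposition 2.** *For all $S_0,\delta>0$ there is $N$ with the following property. Suppose that $k\ge N$, $w\le1/N$ and $s:=\varepsilon\kappa_k(w)\le S_0$. Then, with positive probability, Algorithm 1 produces $\varepsilon$-separated sets $A_i\subset U$ with $\gamma(A_i)\le q_i$ and*
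$$\sum_i\big(q_i-\gamma(A_i)\big)\le\Big(\sum_iq_i-e^{-s}\gamma(U)\Big)_++\delta s.$$

*Proof.* We first establish three properties of a single $\tau$-foam.

*The cores are $\varepsilon$-separated.* Let $z$ and $z'$ lie in cores $j$ and $j'$. Multiplying the two instances of (3) gives $\langle c_j-c_{j'},z-z'\rangle\ge\varepsilon|c_j-c_{j'}|$. The centers are almost surely distinct, so $|z-z'|\ge\varepsilon$.

*Each point lies in a core with high enough probability.* Fix $z$. By Bayes' rule and the mapping theorem, $(c_j,t_j(z))$ is a Poisson process with intensity $\pi_z\otimes dt$, where
$$\pi_z=\mathcal N\big((1-\tau)z,\ \tau(1-\tau)I\big).$$
So $z$ almost surely lies in exactly one cell, and the center of that cell has law $\pi_z$.

Let $c,c'$ be independent with law $\pi_z$, and put $\sigma=\varepsilon\kappa_k(\tau^{k/2})$. Then $\varepsilon|c-c'|/(2\tau)$ has the law of $\sigma|W|/\sqrt k$. The Mecke formula, Jensen's inequality and Gaussian concentration give
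$$\begin{aligned}\mathbb P(z\text{ lies in a core})&=\mathbb E_c\int_0^\infty\exp\big(-t\,\mathbb E_{c'}e^{\varepsilon|c-c'|/(2\tau)}\big)\,dt\\&\ge\frac1{\mathbb Ee^{\sigma|W|/\sqrt k}}\ge e^{-\sigma-\sigma^2/(2k)}.\end{aligned}\tag{11}$$
In particular, $z$ misses the cores with probability at most $2\sigma$.

*The cells are small.* Let $y>0$. By Markov's inequality, each set $\{z:\ell(c_j,z)\ge\tau^{-k/2}e^{-y}\}$ has measure at most $\tau^{k/2}e^y$. The expected total measure of the parts of the cells outside their respective sets is $\mathbb P(X<-y)$. Here
$$X=\tfrac12\big(|Z|^2-|W|^2\big),\qquad Z=c+\sqrt\tau\,W,$$
with $c\sim\mathcal N(0,(1-\tau)I)$ independent of $W$.

The variable $X/\sqrt{1-\tau}$ is a sum of $k$ independent products of two independent standard normals. For $\theta^2\le1/2$ it follows that
$$\mathbb Ee^{-\theta X}=(1-\theta^2(1-\tau))^{-k/2}\le e^{\theta^2k(1-\tau)}.$$
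Hence the $m$ largest cells have expected total measure at most
$$m\tau^{k/2}e^y+\exp\big(-\theta y+\theta^2k(1-\tau)\big).\tag{12}$$

Now consider Algorithm 1. Two distinct final pieces lie in different cells of some foam whose level is at most that of either piece. Both pieces are cut down to cores of that foam. So the $A_i$ are $\varepsilon$-separated. Clearly $\gamma(A_i)\le q_i$.

Let $O_l$ be the union of the undecided pieces of level $l$. It is contained in at most $m$ cells of foam $l$. We have $k(1-\tau_l)\le\min\{k,k\log(1/\tau_l)\}\le4l\,n$. Taking $y=l\,n^{3/4}/2$ and $\theta=n^{-1/4}/16$ in (12) gives
$$\mathbb E\gamma(O_l)\le2e^{-l\sqrt n/64}.$$
Thus, almost surely, the final pieces exhaust the pieces of level 1 up to a null set. Also, iterating (5),
$$\sigma_l:=\varepsilon\kappa_k(\tau_l^{k/2})\le s\,(1+6n^{-1/4})^{l/2}.$$

Let $X_1$ be the measure of the part of $U$ outside the cores of foam 1. Let $X_2$ be the measure removed by all later foams. By (11), as $n\to\infty$,
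$$\mathbb EX_1\le(1-e^{-s})\gamma(U)+o(s).$$
Foam $l$ is independent of $O_{l-1}$ and removes only points of $O_{l-1}$, so
$$\mathbb EX_2\le\sum_{l\ge2}4\sigma_le^{-(l-1)\sqrt n/64}=o(s).$$
By Markov's inequality, for large $n$ there is positive probability that both $X_1\le(1+\delta/3)\mathbb EX_1$ and $X_2\le\delta s/3$. The total shortfall is at most $(\sum_iq_i-\gamma(U)+X_1)_++X_2$, which gives the claim. ∎

Call the data *regular* if the following two conditions hold.

1. The supremum $\Delta'$ of the distances between points of different modes is $(1+o(1))\Delta$.
2. Each $p_i$ is the image of the standard Gaussian on $\mathbb R^{k_0}$ under an $L$-Lipschitz map $g_i$, where $k_0\le k/2$ and $k_0\log(1/\min_iw_i)=o(k^2)$.

For point modes, the second condition always holds with $k_0=0$.

**Theorem 2.** *Assume (4). For regular data,*
$$\inf_{\operatorname{Lip}(G)\le L}C(G)=C^*+o(s_*).$$

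*Proof.* By Theorem 1, it suffices to construct a generator. Put $k'=k-k_0$ and $\varepsilon'=\Delta'/L$. The function $\log((e^x-1)/x)$ has derivative in $[0,1]$. Therefore
$$0\le\log\frac{\kappa_{k'}(w)^2}{\kappa_k(w)^2}\le\frac{2k_0\log(1/w)}{kk'},$$
and so $\varepsilon'\kappa_{k'}(w_i)=(1+o(1))s_i$ uniformly in $i$.

Fix $S_0\ge1$ and an integer $J\ge1$. Put $S=\min\{S_0,\max_is_i\}$ and $q_i=w_i\rho_i^*$. Discard the modes with $s_i>S_0$. Sort the others into $J$ groups according to the interval $((j-1)S/J,\,jS/J]$ that contains $s_i$.

Give each nonempty group a slab in $\mathbb R^{k'}$ of measure $\sum_{i\in\text{group}}q_ie^{s_i}$. These measures sum to at most one, so the slabs can be parallel with disjoint interiors. Shrink each slab by $\varepsilon'/2$ on both sides. This removes measure at most $\varepsilon'$ from each. We have $\varepsilon'=o(S)$, because a retained mode has $s_i\le S$ and $\kappa_k(w_i)\to\infty$.

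Apply Proposition 2 in each shrunken slab, with $w$ the least weight in its group. We obtain $\varepsilon'$-separated sets $A_i\subset\mathbb R^{k'}$ with $\gamma(A_i)\le q_i$ and
$$\sum_{\rm retained}\big(q_i-\gamma(A_i)\big)\le S/J+o(S).$$

Define $G(z,z')=g_i(z')$ on $A_i\times\mathbb R^{k_0}$. This map is $L$-Lipschitz, since $g_i$ takes values in $M_i$ and $\Delta'=L\varepsilon'$. By Kirszbraun's theorem it extends to an $L$-Lipschitz map on $\mathbb R^k$. Its density satisfies $\rho\ge\gamma(A_i)/w_i$ almost everywhere on each retained mode.

Retained modes have $\rho_i^*\ge\rho_0:=1/(2^{e^{S_0}}-1)$. For $0\le x\le\rho_i^*$, convexity and $f(0)=0$ give
$$f(x)\le f(\rho_i^*)+(\rho_i^*-x)\,|f(\rho_0)|/\rho_0.$$
Discarded modes have $\sum q_i\le e^{-S_0}$. By Jensen's inequality, they satisfy $\sum w_i|f(\rho_i^*)|\le|f(e^{-S_0})|$. Hence
$$C(G)\le C^*+\frac{|f(\rho_0)|}{\rho_0}\Big(\frac1J+o(1)\Big)S_0s_*+|f(e^{-S_0})|\,s_*.$$
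In the last term we used that $s_*=1$ whenever a mode is discarded. Let $J\to\infty$ and then $S_0\to\infty$. ∎

## 5 Consequences

**Corollary 1.** *Let the data be regular with $w_i=1/m$. Let $k,m\to\infty$, and put $s=\frac\Delta L\sqrt{\frac k2(m^{2/k}-1)}$. Then*
$$2\inf_{\operatorname{Lip}(G)\le L}JSD(p_{\rm data}\|p_g)=(1+o(1))\big(\log4+f(e^{-s})\big).$$
*Every generator with equal mode masses has precision at most $e^{-s}+o(\min\{1,s\})$. If $s$ is bounded, every generator with $C(G)=C^*+o(1)$ has precision $e^{-s}+o(1)$.*

*Proof.* Here $\rho_i^*=e^{-s}$ and $C^*=f(e^{-s})$. By convexity, $C^*+\log4\ge(1-e^{-s})\log2$. So the error in Theorem 2 is a relative error. For the second claim, apply Proposition 1 with $b_i=S=\min\{s,S_0\}$ and let $S_0\to\infty$. The third claim follows from Theorem 1(b). ∎

The optimum therefore tends to $-\log4$ exactly when $s\to0$, and to the worst value $0$ exactly when $s\to\infty$. If $k\gg\log m$, then $s\sim(\Delta/L)\sqrt{\log m}$, and further latent dimensions gain nothing to leading order. If $k\ll\log m$, the required Lipschitz constant grows like $\Delta\sqrt k\,m^{1/k}$.

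Two natural kinds of data are regular. The first is any distribution on one-hot vectors. The second is the empirical distribution of $m$ independent samples from $\mathcal N(0,I_d)$ with $\log m=o(d)$, whose pairwise distances are all $(1+o(1))\sqrt{2d}$ with probability tending to one. In the second case, Corollary 1 measures how well a generator can memorize its training set, with $s\sim\sqrt{dk(m^{2/k}-1)}/L$.

Because our errors are proportional to $s$, we may also let the gap width tend to zero. The Gaussian perimeter of a partition is half the sum of the Gaussian perimeters of its cells.

**Corollary 2.** *As $k,m\to\infty$ in any manner, the least Gaussian perimeter of a partition of $\mathbb R^k$ into $m$ cells of equal measure is*
$$(1+o(1))\sqrt{\tfrac k2\left(m^{2/k}-1\right)}.$$

*Proof.* Fix a small $\delta>0$ and large $k,m$.

Proposition 2, with $U=\mathbb R^k$ and $q_i=w=1/m$, gives $\varepsilon$-separated sets of measure at most $1/m$ whose complement has measure at most $(1+\delta)\varepsilon\kappa_k(1/m)$. The functions $h_i=(1-2\operatorname{dist}(\cdot,A_i)/\varepsilon)_+$ are positive on disjoint sets, so
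$$\tfrac12\sum_i\int|\nabla h_i|\,d\gamma\le(1+\delta)\kappa_k(1/m).$$
As $\varepsilon\to0$, BV compactness and lower semicontinuity give an equal-measure partition with at most this perimeter.

Conversely, take an equal-measure partition of finite perimeter $P$. In a cube, every finite partition of finite perimeter is an $L^1$ limit of polyhedral partitions with converging interface area [21]. The Gaussian-weighted areas then converge as well. Use a large cube, and make its exterior one extra cell. We obtain a polyhedral partition of perimeter at most $P+\delta$, with $m$ cells of measure at most $2/m$ and total measure at least $1-\delta$.

Removing the open $\varepsilon/2$-neighborhood of the interfaces leaves $\varepsilon$-separated sets, and costs measure at most $\varepsilon(P+\delta)+o(\varepsilon)$. Apply Proposition 1 with $b_i=S=\varepsilon\kappa_k(2/m)$ on the $m$ cells and $b=0$ on the exterior. Letting $\varepsilon\to0$ gives $P+\delta\ge(1-2\delta)\kappa_k(2/m)$. Now use (5). ∎

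## 6 Advantages and disadvantages

The main disadvantage of these results is that they are asymptotic. We give no rate for the $o(\cdot)$ terms, and the choice of scale in Proposition 1 would yield a slow one. Matching bounds also require nearly equidistant modes. If only the second regularity condition holds, the proofs place the optimum between the values of $C^*$ at $\Delta$ and at $\Delta'$, up to $o(1)$. Finally, the discriminator is unrestricted, and the generator of Theorem 2 is a general Lipschitz map. We make no claim about network size or training.

The advantage is that the answer is sharp, including its constant, for every Lipschitz bound and every relation between $k$ and $m$. Compared with the precision bound of [4], the leading exponent is larger by a factor $\sqrt2$ when $k\gg\log m$, and by an unbounded factor when $k\ll\log m$. Compared with [6], the gap of order $\sqrt m$ between the bounds is closed and the restriction $m\le k+1$ is removed. For unequal weights, formula (2) also shows that the optimum gives rarer modes a smaller multiple of their true mass.

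## 7 Conclusions and future work

For a generator of limited capacity, the pair $(p_{\rm data},-\log4)$ in the global optimality theorem of [1] is replaced by the explicit pair $(p^*,C^*)$. Several questions remain open:

1. *General geometry.* Find the optimum when the distances between modes span several scales and the latent dimension is small.
2. *Rates.* Determine the true size of the error terms in Theorems 1 and 2.
3. *Network size.* Find the smallest multilayer perceptron that approaches $C^*$.
4. *Training.* Decide whether gradient-based training finds latent partitions as efficient as those of Algorithm 1.
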